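\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\mix}{\varkappa}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}

\title[Parametric-rate estimation of the asymptotic variance]{Parametric-rate estimation of the asymptotic variance for misspecified ergodic L\'evy driven stochastic differential equation models}
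\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study possibly misspecified L\'evy driven stochastic differential equation models observed at high frequency up to time $T$. The asymptotic variance of the Gaussian quasi-likelihood estimator involves a Poisson equation of the unknown process, and the usual block methods estimate it more slowly than $T^{-1/2}$. We construct an estimator of this variance which is asymptotically normal at rate $\sqrt T$ in every dimension. It extrapolates finitely many matched-block bootstraps whose mean block lengths stay bounded. Besides stationarity, exponential ergodicity, moments of all orders and standard regularity conditions, we assume that one transition kernel is H\"older continuous in total variation with a known, arbitrarily small, exponent. For nondegenerate diffusions with unknown drift, the limit variance can be brought arbitrarily close to the information bound. The method also applies to Markov chains. For a class of uniformly ergodic chains in $[0,1]^d$ with H\"older exponent $s\le\min(1,d/16)$, we show that the minimax error from $N$ observations is of order $\sqrt{d/(sN)}$. Without the continuity assumption it is of order $\sqrt{\log N/N}$.
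\end{abstract}

\maketitle

\section{Introduction}

Let the data come from a stationary solution of the $d$-dimensional equation
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t .
\end{equation}
Here $Z$ is a $d$-dimensional L\'evy process with mean zero and identity covariance matrix. It may be a Wiener process, a pure-jump process, or a sum of both. We observe $X$ at the times $t_j=jh$, $0\le j\le n$, where $T=nh\to\infty$ and $nh^2\to0$. We fit the model
\begin{equation}\label{model}
dX_t=a(X_t,\alpha)dt+c(X_{t-},\gamma)dZ_t ,
\end{equation}
which need not contain $(A,C)$. The parameter $\theta=(\gamma,\alpha)$ ranges over the closure of a product $\Theta$ of bounded convex domains.

The Gaussian quasi maximum likelihood estimator (GQMLE) is asymptotically normal both for correctly specified models \cite{Kes97,Mas13} and for misspecified ones \cite{UY11,Ueh19}. In the misspecified case, the middle factor $\Sigma$ of its sandwich variance contains the solution of a Poisson equation for the unknown generator. Uehara \cite{Ueh20} avoided this equation by a block multiplier bootstrap, and proved its consistency for $d=1$ with Wiener or pure-jump noise. This paper asks how accurately $\Sigma$ can be estimated.

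The matrix $\Sigma$ is a long-run variance, and Table \ref{tab} lists the known rates for such quantities. Block and lag-window methods use only the decay of dependence. Their window has to grow, so their variance is of larger order than $1/T$. The rate $T^{-1/2}$ is available on a finite state space \cite{APM24}, when regeneration times can be identified \cite{MTY95,BC06}, and when coupled copies of the true process can be simulated \cite{DJLV22}. A path of an unknown process with misspecified dynamics offers none of these in general. Markov bootstraps \cite{PP02,Hor03} replace them by nonparametric estimation of the transition law, at a rate which depends on the dimension.

\begin{table}[h]
\caption{Estimation of a long-run variance from one path}\label{tab}
\begin{tabular}{lll}
\hline
Method & Error & Information used\\ \hline
disjoint blocks of optimal length \cite{Car86} & $T^{-1/3}$ & mixing\\
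flat-top lag window \cite{PR95} & $\sqrt{\log T/T}$ & exponential mixing\\
regeneration, coupling \cite{MTY95,DJLV22} & $T^{-1/2}$ & access to the true kernel\\
this paper & $T^{-1/2}$ & mixing, H\"older kernel\\ \hline
\end{tabular}
\end{table}

We show that any positive H\"older exponent $s$ of the transition kernel gives the parametric rate, however large $d$ is. More precisely, we prove the following.
\begin{enumerate}
\item For stationary Markov chains with such a kernel, moments of all orders and sufficiently fast polynomial mixing, an explicit estimator is asymptotically normal at the parametric rate (Theorem \ref{chain}).
\item On a class of uniformly ergodic chains with $s\le d/16$, the minimax error is of order $\sqrt{d/(sN)}$. The dimension thus affects only the constant. Without continuity of the kernel, the factor $\sqrt{\log N}$ is unavoidable even though the Markov state is observed (Theorem \ref{minimax}).
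\item Under the assumptions of Section \ref{ass}, $\Sigma$ is estimated at rate $\sqrt T$. The same formula adapts to the faster scale rate of a correctly specified diffusion (Theorem \ref{sde}).
\item For nondegenerate diffusions with unknown drift, the limit variance tends to the information bound as the block duration tends to zero (Theorem \ref{eff}).
\end{enumerate}
The kernel assumption excludes compound Poisson noise without a Gaussian part, and we prove efficiency only for Wiener noise.

The idea is as follows. A block bootstrap cuts the path, and each cut destroys dependence. If the next block starts from an observed state in the same small cube, a cut causes only a small error $u$. This error is a negative power of $T$, but a very poor one when $d/s$ is large. However, each bootstrap autocovariance is a polynomial in the cutting probability $p$, and its population version has $L$-th derivative of order roughly $u^L$. We can therefore extrapolate to $p=0$ from finitely many fixed values of $p$. The bias becomes $o(T^{-1/2})$, while the variance stays $O(1/T)$ because the blocks remain short.

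Matching blocks at their ends is due to Carlstein et al.\ \cite{CDHHK98}, who showed that it reduces bias; this is the closest earlier work. Geometric block lengths come from \cite{PR94}, and extrapolation in the window length from \cite{PR95}. Our bias expansion resembles the memory expansion of Zwanzig \cite{Zwa61}, and the lower bound hides structure at a fine scale in the spirit of \cite{RB90}. The new point is that matching and extrapolation together remove the need for growing blocks.

We use the following notation. We put $M^{\otimes2}=MM^\top$ and $M[M']=\tr(MM'^\top)$. The $L^m$ norm is $\|\cdot\|_m$, and $\|\mu\|_{TV}=\sup_B|\mu(B)|$. The symbol $\lesssim$ hides a constant which does not depend on the sample size, and $R$ is a generic function of polynomial growth, also independent of it. The semigroup of $X$ is $(P_t)$, its invariant law is $\pi_0$, and the L\'evy measure of $Z$ is $\nu_0$. A Wiener process is denoted by $w$.

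Section \ref{ass} describes the GQMLE and the assumptions. Section \ref{main} defines the estimator and states the results, which are proved in Section \ref{proofs}.

\section{Gaussian quasi-likelihood estimation and Assumptions}\label{ass}

Put $S=c^{\otimes2}$ and $\Delta_jX=X_{t_j}-X_{t_{j-1}}$, and let the subscript $j-1$ mean evaluation at $X_{t_{j-1}}$. The stepwise quasi-likelihood functions are
\begin{align*}
\mathbb H_{1,n}(\gamma)&=-\frac12\sum_{j=1}^n\left\{h\log\det S_{j-1}(\gamma)+S_{j-1}^{-1}(\gamma)[(\Delta_jX)^{\otimes2}]\right\},\\
\mathbb H_{2,n}(\gamma,\alpha)&=\sum_{j=1}^n a_{j-1}(\alpha)^\top S_{j-1}^{-1}(\gamma)\left\{\Delta_jX-\frac h2a_{j-1}(\alpha)\right\}.
\end{align*}
The GQMLE $\hat\theta=(\hat\gamma,\hat\alpha)$ maximizes first $\mathbb H_{1,n}$ and then $\mathbb H_{2,n}(\hat\gamma,\cdot)$. The limits of $T^{-1}\mathbb H_{k,n}$ are
\[
\mathbb H_1=-\frac12\int\{\log\det S+S^{-1}[C^{\otimes2}]\}d\pi_0,\qquad
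\mathbb H_2=\int a^\top S^{-1}(A-a/2)\,d\pi_0 .
\]

\begin{Assumption}\label{A1}
The functions $\mathbb H_1$ and $\mathbb H_2(\gamma^\star,\cdot)$ have unique maximizers $\gamma^\star$ and $\alpha^\star$, and $\theta^\star=(\gamma^\star,\alpha^\star)\in\Theta$. The Jacobian $\Gamma$ of $(\p_\gamma\mathbb H_1,\p_\alpha\mathbb H_2)$ at $\theta^\star$ is invertible.
\end{Assumption}

\begin{Assumption}\label{A2}
$A$ and $C$ are Lipschitz and of class $C^2$, with derivatives of polynomial growth. The derivatives $\p_x^i\p_\theta^k$ of $a$, $S$ and $S^{-1}$, for $i\le1$ and $k\le5$, are continuous on $\R^d\times\bar\Theta$ and of polynomial growth uniformly in $\theta$.
\end{Assumption}

\begin{Assumption}\label{A3}
$Z_1$ and $\pi_0$ have moments of all orders. For each $q>0$ there is $\lambda>0$ such that $|P_t\phi(x)-\pi_0(\phi)|\lesssim e^{-\lambda t}(1+|x|^q)$, uniformly over $t$, $x$ and measurable $\phi$ with $|\phi|\le1+|\cdot|^q$.
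\end{Assumption}

\begin{Assumption}\label{A4}
For some $\delta>0$ and $s\in(0,1]$,
\[
\|P_\delta(x,\cdot)-P_\delta(y,\cdot)\|_{TV}\le R(x)|x-y|^s\qquad(|x-y|\le1).
\]
\end{Assumption}

The first three assumptions are multivariate versions of those in \cite{Ueh20}. Stationarity is only a convenience: for an initial law with moments of all orders, discarding $(\log T)^2$ units of time brings the law of the data within $o(1)$ of the stationary one in total variation. Assumption \ref{A4} is additional, and the next proposition gives sufficient conditions for it.

\begin{Prop}\label{smooth}
Suppose that $A$ and $C$ are Lipschitz and that $C^{-1}$ is bounded. Then Assumption \ref{A4} holds for every $\delta>0$ in each of the following cases.
\begin{enumerate}
\item The Gaussian part of $Z$ is nondegenerate. Then one can take $s=1$.
\item $\nu_0(dz)\ge c_0|z|^{-d}dz$ on an open circular cone near the origin, where $c_0>0$. Then one can take $s=\kappa\delta/(1+\kappa\delta)$, where $\kappa$ is $c_0$ times the solid angle of the cone. For a half-line, $\kappa=c_0$.
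\end{enumerate}
\end{Prop}

Both examples of \cite{Ueh20} are covered: for the bilateral gamma noise used there, one may take $\delta=2$ and $s=1/2$.

We now define the target. The quasi-score $(\p_\gamma\mathbb H_{1,n},\p_\alpha\mathbb H_{2,n})$ is a sum of terms
\[
\psi_j(\theta)=b_0(X_{t_{j-1}},\theta)h+b_1(X_{t_{j-1}},\theta)\Delta_jX+b_2(X_{t_{j-1}},\theta)[(\Delta_jX)^{\otimes2}].
\]
Its continuous-time version is
\[
\cY_t(\theta)=\int_0^t\left\{b_0(X_r,\theta)dr+b_1(X_{r-},\theta)dX_r+b_2(X_{r-},\theta)[d[X]_r]\right\}.
\]
We omit the argument when it is $\theta^\star$. Then $E\cY_t=0$, and we put
\[
\Sigma=\lim_{t\to\infty}t^{-1}\Var(\cY_t).
\]
By Lemma \ref{disc} below, $\hat\theta-\theta^\star=-\Gamma^{-1}\cY_T/T+o_p(T^{-1/2})$. So the asymptotic variance of $\sqrt T(\hat\theta-\theta^\star)$ is $\Gamma^{-1}\Sigma(\Gamma^{-1})^\top$.

If $Z$ is a Wiener process and $C^{\otimes2}=S(\cdot,\gamma^\star)$, the $\gamma$-block of $\Sigma$ vanishes and $\hat\gamma$ converges at rate $\sqrt n$. The role of that block is then played by the matrix $\Sigma^0$ with entries
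\[
\Sigma^0_{kl}=\frac12\int\tr\left(S^{-1}\p_{\gamma_k}S\,S^{-1}\p_{\gamma_l}S\right)(x,\gamma^\star)\,\pi_0(dx).
\]

\section{Main results}\label{main}

\subsection{Extrapolated matched-block bootstrap}

We first consider a stationary sequence $(\xi_i,Y_i)_{i\in\mathbb Z}$, with $\xi_i$ in a Borel subset of $\R^d$ and $Y_i\in\R$. Suppose that the conditional law of $(\xi_{i+1},Y_{i+1})$ given the past depends only on $\xi_i$. We observe the terms with $1\le i\le N$ and estimate
\[
\sigma^2=\sum_{l\in\mathbb Z}\Cov(Y_0,Y_l).
\]
Let $\sP$ be the transition kernel of $\xi$, let $f(x)=E[Y_1\mid\xi_0=x]$, and let $\mix(l)$ be the strong mixing coefficients of $(\xi_i,Y_i)$. The law of the sequence may depend on $N$.

\begin{Assumption}\label{B}
Every moment of $\xi_0$ and $Y_0$ is $O(1)$ as $N\to\infty$. For a fixed $s\in(0,1]$ we have $\mix(l)\lesssim l^{-250d/s}$ and, for states $x,y$ with $|x-y|\le1$,
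\[
\|\sP(x,\cdot)-\sP(y,\cdot)\|_{TV}\le R(x)|x-y|^s,\qquad |f(x)-f(y)|\le R(x)\left(|x-y|^s+N^{-1/2}\right).
\]
\end{Assumption}

Divide $\R^d$ into cubes of side $\eta=N^{-1/(6d)}$. The bootstrap with cutting probability $p$ is a Markov chain on the indices $\{1,\dots,N\}$, read modulo $N$. From $i$ it moves to $i+1$ with probability $1-p$. Otherwise it draws $j$ uniformly among the indices with $\xi_j$ in the cube of $\xi_i$, and moves to $j+1$.

Equip $\R^N$ with the inner product $\langle y,y'\rangle_N=N^{-1}\sum y_iy_i'$ and the norm $|\cdot|_N$. Let $\hat\sU$ be the cyclic shift, and let $\hat\Pi$ be the orthogonal projection which averages within each cube. The transition matrix of the bootstrap is the doubly stochastic matrix
\[
\hat\sK_p=(1-p+p\hat\Pi)\hat\sU .
\]
With $\tilde Y=(Y_i-\bar Y)_{i\le N}$, we sum the bootstrap autocovariances:
\[
\hat\sigma^2(p)=|\tilde Y|_N^2+2\sum_{l=1}^J\langle\tilde Y,\hat\sK_p^l\tilde Y\rangle_N .
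\]
Here $J$ is any sequence with
\begin{equation}\label{J}
J\to\infty,\qquad J\lesssim N^{s/(120d)},\qquad\sum_{l\ge J}\mix(l)^{1/2}\lesssim N^{-1}.
\end{equation}
The choice $J=\lceil N^{s/(120d)}\rceil$ is always admissible. Under exponential mixing, so is $J=\lceil(\log N)^2\rceil$.

Fix an integer $L\ge4d/s$ and distinct numbers $p_1,\dots,p_L\in[1/2,1]$. Our estimator is the Lagrange extrapolation to $p=0$:
\begin{equation}\label{est}
\hat\sigma^2=\sum_{k=1}^L\lambda_k\hat\sigma^2(p_k),\qquad\lambda_k=\prod_{j\ne k}\frac{p_j}{p_j-p_k}.
\end{equation}
Once the states are sorted into cubes, it takes $O(NJL)$ operations and no simulation.

The estimator is unchanged when a constant is added to $Y$, so in describing its limit we take $EY_0=0$. Define the forward and backward Poisson solutions
\[
g(x)=\sum_{l\ge1}E[Y_l\mid\xi_0=x],\qquad g^*(x)=\sum_{l\le0}E[Y_l\mid\xi_0=x],
\]
and the forward and backward martingale differences
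\[
D_i=Y_i+g(\xi_i)-g(\xi_{i-1}),\qquad D_i^*=Y_i+g^*(\xi_{i-1})-g^*(\xi_i).
\]
Then $\sigma^2=ED_0^2$. Let $\Pi$ be the conditional expectation given the cube of $\xi_0$, and put $\omega_l=\sum_k\lambda_k(1-p_k)^l$. Finally let $\Psi_i=D_i^2+2D_iH_{i-1}$, where
\[
H_{i-1}=g(\xi_{i-1})+\sum_{l\ge1}\left\{\omega_lY_{i-l}+(\omega_{l-1}-\omega_l)(\Pi g^*)(\xi_{i-l})\right\}.
\]

\begin{Thm}\label{chain}
Suppose that Assumption \ref{B} and \eqref{J} hold.
\begin{enumerate}
\item We have $E\Psi_i=\sigma^2$ and
\begin{gather}
\hat\sigma^2-\sigma^2=\frac1N\sum_{i=1}^N(\Psi_i-\sigma^2)+o_p(N^{-1/2}),\label{lin}\\
\frac1N\Var\Big(\sum_{i=1}^N\Psi_i\Big)\le KL\|Y_0\|_9^4,\label{var}
\end{gather}
where $K$ depends only on $\sup_l l^{250}\mix(l)$.
\item If the law does not depend on $N$, then \eqref{lin} also holds with $\Psi_i$ replaced by
\begin{equation}\label{Psi}
\Psi_i^\infty=D_i^2+2D_i\Big\{(g+g^*)(\xi_{i-1})+\sum_{l\ge1}\omega_lD^*_{i-l}\Big\}.
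\end{equation}
Moreover, with $V_*$ the long-run variance of $D_i^2+2D_i(g+g^*)(\xi_{i-1})$,
\[
\sqrt N(\hat\sigma^2-\sigma^2)\cil\mathcal N\Big(0,\ V_*+4\sum_{l\ge1}\omega_l^2E[(D_0^*D_l)^2]\Big).
\]
\end{enumerate}
\end{Thm}

\subsection{Optimal rate}

The factor $L\asymp d/s$ in \eqref{var} cannot be improved, and the continuity assumption cannot be dropped. For $s\in[0,1]$, let $\mathcal C(d,s)$ be the set of stationary Markov chains on Borel subsets of $[0,1]^d$ with
\[
\|\sP(x,\cdot)-\sP(y,\cdot)\|_{TV}\le\min\{1/2,|x-y|^s\}\qquad(x\neq y).
\]
Let $Y_i=1$ if the first coordinate of $\xi_i$ exceeds $1/2$, and $Y_i=-1$ otherwise.

\begin{Thm}\label{minimax}
Let $0\le s\le\min(1,d/16)$. Put $r_N=\sqrt{d/(sN)}$ if $s>0$, and $r_N=\sqrt{\log N/N}$ if $s=0$. There is an absolute constant $K$ such that
\[
\liminf_{N\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{\mathcal C(d,s)}P\left(|\tilde\sigma^2-\sigma^2|\ge r_N/K\right)\ge\frac14,
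\]
where the infimum is over all estimators based on $\xi_1,\dots,\xi_N$. Conversely, there is an estimator such that, for all $x>0$,
\[
\limsup_{N\to\infty}\ \sup_{\mathcal C(d,s)}P\left(|\tilde\sigma^2-\sigma^2|\ge xr_N\right)\le K/x^2 .
\]
For $s>0$, one can take \eqref{est} with $L=\lceil4d/s\rceil$.
\end{Thm}

\subsection{The asymptotic variance of the GQMLE}

Take $\delta$ and $s$ from Assumption \ref{A4}, and suppose for simplicity that $\delta/h$ is an integer. Put
\[
N=\lfloor T/\delta\rfloor,\qquad\xi_i=X_{i\delta},\qquad Y_i(\theta)=\sum_{(i-1)\delta<t_j\le i\delta}\psi_j(\theta).
\]
We define $\hat\Sigma$ as the symmetric matrix for which $\delta\,v^\top\hat\Sigma v$ is the estimator \eqref{est} computed from $(\xi_i,v^\top Y_i(\hat\theta))_{i\le N}$, with $J=\lceil(\log N)^2\rceil$.

\begin{Thm}\label{sde}
Suppose that Assumptions \ref{A1}--\ref{A4} hold.
\begin{enumerate}
\item $\sqrt T(\hat\Sigma-\Sigma)$ converges in law to a centered Gaussian matrix.
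\item If $Z$ is a Wiener process and $C^{\otimes2}=S(\cdot,\gamma^\star)$, the $\gamma$-block of $\hat\Sigma$ satisfies $h^{-1}\hat\Sigma_\gamma=\Sigma^0+O_p(T^{-1/2})$.
\end{enumerate}
\end{Thm}

By (2), no counterpart of the rate adjustment term of \cite{Ueh20} is needed.

For the last result, let $Z=w$ and let $C^{-1}$ be bounded. We may then fix $L\ge4d$ and $p_1,\dots,p_L$, and vary $\delta$. Fix a vector $v$, write $\Sigma_v=v^\top\Sigma v$, and let $V_\delta$ be the limit variance of $\sqrt T\,v^\top(\hat\Sigma-\Sigma)v$.

For $\varphi\in C_c^\infty(\R^d;\R^d)$, let $P_T^\varphi$ be the stationary law with drift $A+T^{-1/2}C\varphi$. Let $\Sigma^\varphi_{v,T}$ be the corresponding value of $\Sigma_v$, computed at the corresponding $\theta^\star$. An estimator $\tilde\Sigma_v$ is called regular if $\sqrt T(\tilde\Sigma_v-\Sigma^\varphi_{v,T})$ has a limit law under $P_T^\varphi$ which does not depend on $\varphi$.

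\begin{Thm}\label{eff}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, that $Z$ is a Wiener process, and that $C^{-1}$ is bounded. Then $v^\top\hat\Sigma v$ is regular, and $V_0=\lim_{\delta\downarrow0}V_\delta$ exists. The limit law of every regular estimator, even one based on the whole path $(X_t)_{t\le T}$, is the convolution of $\mathcal N(0,V_0)$ with a probability measure.
\end{Thm}

\begin{Rem}
The choice of $L$ requires a positive lower bound for $s$. Since the weights $\lambda_k$ have both signs, $\hat\Sigma$ need not be positive semidefinite in finite samples. All the results are asymptotic, and the numerical constants in the tuning parameters were chosen to simplify the proofs.
\end{Rem}

\section{Proofs}\label{proofs}

\subsection{Auxiliary results for matched blocks}

Here and in the proof of Theorem \ref{chain}, we assume Assumption \ref{B}, \eqref{J} and $EY_0=0$. Put $u=\eta^s$, so that
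\[
J\lesssim u^{-1/20}\le N^{1/120}.
\]
We write $x_N\preceq y_N$ if $x_N\lesssim N^\ep y_N$ for every $\ep>0$.

Let $\sU$ be the shift on functions of the sequence, so that $\sU Y_i=Y_{i+1}$. Put $Q=1-\Pi$ and $\EN F=N^{-1}\sum_{i=1}^N\sU^iF$. A function on the state space is identified with its value at $\xi_0$.

For variables separated by $l$ steps, Davydov's inequality \cite{Dav68} gives $|\Cov(F,F')|\lesssim\mix(l)^{1-1/m-1/m'}\|F\|_m\|F'\|_{m'}$. Together with its dual form for conditional expectations, it yields
\begin{gather}
N\Var(\EN F)\lesssim k\|F\|_4^2\quad\text{if $F$ depends on $k$ consecutive terms},\label{V}\\
\|E[Y_l\mid\xi_0]\|_8\lesssim(1+|l|)^{-3}\|Y_0\|_9 .\label{M}
\end{gather}
In particular $\|g\|_8+\|g^*\|_8\lesssim\|Y_0\|_9$. These constants depend only on $\sup_l l^{250}\mix(l)$.

\begin{Lem}\label{QP}
For every $m\ge1$ we have $\|Qf\|_m\lesssim u$. For every $m\ge1$ and $\ep>0$ there is $m'$ such that $\|Q\sP\phi\|_m\lesssim N^\ep u\|\phi\|_{m'}$ for all functions $\phi$ on the state space.
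\end{Lem}

\begin{proof}
The oscillation of $f$ on the cube of $x$ is at most $R(x)u$, which proves the first claim. Let $\|\phi\|_{m'}=1$ and $\phi_1=\phi1_{\{|\phi|\le N^\ep\}}$. The oscillation of $\sP\phi_1$ on the cube of $x$ is at most $R(x)uN^\ep$. Also $\|\phi-\phi_1\|_m\le N^{-\ep(m'/m-1)}\le u$ for large $m'$, and $Q\sP$ has norm at most $2$ on $L^m$.
\end{proof}

If $F$ is a function of finitely many terms, let $\iota F\in\R^N$ be the vector of the values $\sU^iF$ computed on the periodic extension of the data. Then
\begin{equation}\label{iota}
\hat\sU\iota F=\iota\sU F,\qquad\hat\Pi\iota F=\iota\Pi F+\hat\Pi\iota QF .
\end{equation}
Call $F$ simple if $F=\sum_{|i|\le J}F^{(i)}(\xi_i,Y_i)$, where $\sum_i\|F^{(i)}\|_m\le2\|Y_0\|_m$ for every $m\geq1$. The coordinates of $\iota F$ then have bounded moments, and all but $2J$ of them equal the true values $\sU^iF$.

\begin{Lem}\label{cell}
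There are events $\mathcal E_N$ with $P(\mathcal E_N)\to1$ such that, uniformly over simple $F$ with $\Pi F=0$,
\[
E\left[|\hat\Pi\iota F|_N^2\,;\mathcal E_N\right]\preceq N^{-7/12}.
\]
\end{Lem}

\begin{proof}
For a cube $I$, let $\pi_I=P(\xi_0\in I)$ and let $N_I$ be the number of visits to $I$. Call $I$ heavy if $\pi_I\ge N^{-3/4}$. For any $\ep>0$, the probability $P(|\xi_0|>N^\ep)$ decreases faster than every power of $N$. Hence the number of heavy cubes is $\preceq N^{1/6}$, and the other cubes have total mass $\preceq N^{1/6-3/4}=N^{-7/12}$.

By the Cauchy--Schwarz inequality, the cubes which are not heavy contribute at most $N^{-1}\sum_i(\iota F)_i^2\,1\{\xi_i\text{ lies in such a cube}\}$ to $|\hat\Pi\iota F|_N^2$. By H\"older's inequality, this has mean $\preceq N^{-7/12}$.

Let $I$ be heavy. The variable $1_I(\xi_0)F$ is centered, and its second moment is $\preceq\pi_I$. We bound its autocovariances by this moment up to lag $3J$, and by Davydov's inequality and \eqref{J} afterwards. Allowing for the $2J$ boundary terms, we obtain
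\[
E\Big[\Big(\sum_i1_I(\xi_i)(\iota F)_i\Big)^2\Big]\preceq NJ\pi_I+J^2\preceq NJ\pi_I .
\]
In the same way $\Var(N_I)\lesssim NJ\pi_I$. Let $\mathcal E_N$ be the event that $N_I\ge N\pi_I/2$ for all heavy $I$. Chebyshev's inequality gives $P(\mathcal E_N^c)\preceq JN^{1/6-1/4}\to0$.

The cube $I$ contributes $(NN_I)^{-1}(\sum_i1_I(\xi_i)(\iota F)_i)^2$ to $|\hat\Pi\iota F|_N^2$. On $\mathcal E_N$, the heavy cubes therefore contribute $\preceq JN^{-5/6}$ in mean.
\end{proof}

\subsection{Proof of Proposition \ref{smooth}}

Both arguments are standard couplings; for the first, compare \cite{Wan11}.

\subsubsection{Gaussian case}
Let the Gaussian part of $Z$ be $\sigma_0w$, and let $X$ start at $x$. Let $X'$ start at $y$ and solve \eqref{dg}, with the same noise and the extra drift $(X_t-X'_t)/(\delta-t)$. It\^o's formula and Gronwall's inequality give
\[
E|X_t-X'_t|^2\lesssim(1-t/\delta)^2|x-y|^2,
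\]
so $X'_\delta=X_\delta$ almost surely. The process $X'$ solves \eqref{dg} with $w$ replaced by $w+\int\zeta_tdt$, where $\zeta_t=\sigma_0^{-1}C(X'_t)^{-1}(X_t-X_t')/(\delta-t)$. By Girsanov's theorem, the shifted noise has relative entropy at most $\frac12E\int_0^\delta|\zeta_t|^2dt$ with respect to the original noise. Hence
\begin{equation}\label{KL}
\mathrm{KL}\left(P_\delta(x,\cdot)\,\|\,P_\delta(y,\cdot)\right)\lesssim|x-y|^2,
\end{equation}
and Pinsker's inequality concludes.

\subsubsection{Jump case}
Suppose the lower bound on $\nu_0$ holds for $|z|\le z_0$, and let $\ep\le z_0/2$. Split off from $Z$ an independent compound Poisson process with L\'evy density $c_0|z|^{-d}$ on the part of the cone where $\ep\le|z|\le z_0$. Its first jump time $\tau$ satisfies $P(\tau>\delta)=(\ep/z_0)^{\kappa\delta}$. The density of its first jump $\zeta$ is supported in $\{|z|\le z_0\}$ and has $BV$ norm $\lesssim1/\ep$. Since $C$ is Lipschitz and $C^{-1}$ is bounded, the laws of $x_1+C(x_1)\zeta$ and $x_2+C(x_2)\zeta$ are at total variation distance $\lesssim|x_1-x_2|/\ep$.

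Until $\tau$, drive the solutions from $x$ and $y$ by the same remaining noise. Its mean and covariance are bounded uniformly in $\ep$, so the expected distance between the solutions is $\lesssim|x-y|$ on $[0,\delta]$. The strong Markov property at $\tau$ gives
\[
\|P_\delta(x,\cdot)-P_\delta(y,\cdot)\|_{TV}\lesssim\ep^{\kappa\delta}+|x-y|/\ep .
\]
Take $\ep=\frac{z_0}2|x-y|^{1/(1+\kappa\delta)}$.\qed

\subsection{Proof of Theorem \ref{chain}}

The population version of $\hat\sK_p$ is $\sK=(1-pQ)\sU$, with adjoint $\sK^*=\sU^{-1}(1-pQ)$. Both are contractions on every $L^m$. Put
\[
F_l=\sK^lY_0,\qquad F_l^*=(\sK^*)^lY_0,\qquad\phi_l=\{\sP(1-pQ)\}^{l-1}f .
\]
By induction and the Markov property, the conditional expectation of $\sU F_{l-1}$ given the past up to time $0$ is $\phi_l(\xi_0)$. Consequently,
\begin{align}
F_l&=(1-p)^lY_l+p\sum_{j=0}^{l-1}(1-p)^j(\Pi\phi_{l-j})(\xi_j),\label{F}\\
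F_l^*&=(1-p)^lY_{-l}+p\sum_{j=1}^{l}(1-p)^{j-1}(\Pi F^*_{l-j})(\xi_{-j}).\notag
\end{align}
In particular, $Q\sU F_l$ and $QF_l^*$ are simple for $l<J$.

\subsubsection{Bias}
For $1\le l\le J$, put $\varrho_l(p)=E[Y_0F_l]$. Then
\[
\varrho_l(p)=E\left[Y_0\,\{(1-pQ)\sP(1-pQ)\cdots\sP(1-pQ)f\}(\xi_0)\right],
\]
with $l$ factors $1-pQ$. In particular $\varrho_l(0)=E[Y_0Y_l]$.

The derivative $\varrho_l^{(L)}(p)/L!$ is a sum of $\binom lL$ such expressions, in each of which $L$ of the factors are replaced by $-Q$. Each of these $Q$ acts on $f$ or on a function of the form $\sP\phi$. For $p\in[0,1]$, all the other factors are contractions on every $L^m$. Applying Lemma \ref{QP} $L$ times, we see that each expression is $\preceq u^L$, uniformly in $l$ and $p$. The remainder formula for Lagrange interpolation gives
\[
\Big|\sum_k\lambda_k\varrho_l(p_k)-\varrho_l(0)\Big|\preceq(Ju)^L .
\]
Since $L\ge4d/s$, we have $J(Ju)^L\lesssim u^{9L/10}\le N^{-3/5}$. Also $\sum_{l>J}|E[Y_0Y_l]|\lesssim1/N$ by \eqref{J}. Therefore
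\begin{equation}\label{bias}
\sum_k\lambda_k\sum_{l=1}^J\varrho_l(p_k)=E[Y_0g(\xi_0)]+o(N^{-1/2}).
\end{equation}

\subsubsection{Linearization}
Fix $p\in[1/2,1]$ and write $\hat\sK=\hat\sK_p$. Since this matrix is doubly stochastic, replacing $\tilde Y$ by $\iota Y_0$ changes $\hat\sigma^2(p)$ by $(2J+1)\bar Y^2=O_p(J/N)$.

Put $e_j=\hat\Pi\iota Q\sU F_j$ and $e_j^*=\hat\Pi\iota QF_j^*$. By \eqref{iota}, we have $\hat\sK\iota F_j=\iota F_{j+1}+pe_j$ and $\hat\sK^*\iota F_j^*=\iota F^*_{j+1}+p\hat\sU^{-1}e_j^*$. The matrix $\hat\sK$ is a contraction for $|\cdot|_N$. Iteration thus gives
\[
\hat\sK^l\iota Y_0=\iota F_l+p\sum_{j+k=l-1}\hat\sK^ke_j,\qquad
\left|(\hat\sK^*)^k\iota Y_0-\iota F_k^*\right|_N\le\sum_{i<k}|e_i^*|_N .
\]
Another use of \eqref{iota} gives
\[
\langle\iota F_k^*,e_j\rangle_N=\langle\iota\Pi F_k^*,\iota Q\sU F_j\rangle_N+\langle e_k^*,e_j\rangle_N .
\]
Define
\[
\Phi_p=Y_0\sum_{l=1}^JF_l+p\sum_{j+k<J}(\Pi F_k^*)(Q\sU F_j).
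\]
Combining these relations, we find
\[
\Big|\sum_{l=1}^J\langle\iota Y_0,\hat\sK^l\iota Y_0\rangle_N-\langle\iota\Phi_p,1\rangle_N\Big|\le J\sum_{i,j<J}|e_i^*|_N|e_j|_N .
\]
By Lemma \ref{cell}, the right side has mean $\preceq J^3N^{-7/12}\lesssim N^{-67/120}$ on $\mathcal E_N$. Removing the periodic extension changes $O(J)$ coordinates of $\iota\Phi_p$, each by $O(J^2)$ in $L^1$. Hence
\begin{equation}\label{step2}
\hat\sigma^2(p)=\EN[Y_0^2+2\Phi_p]+o_p(N^{-1/2}),\qquad E\Phi_p=\sum_{l=1}^J\varrho_l(p).
\end{equation}

\subsubsection{The linear term}
By Lemma \ref{QP}, $\|Q\phi_l\|_m\preceq u$ uniformly in $l$. Telescoping gives $\|\Pi\phi_l-\sP^{l-1}f\|_m\preceq Ju$ for $l\le J$. Let $\bar F_l$ be the expression \eqref{F} with each $\Pi\phi_k$ replaced by $\sP^{k-1}f$. Then, for $l\le J$, $j<J$ and every $m$,
\[
\|F_l-\bar F_l\|_m+\|Q\sU F_j-(\sU\bar F_j-\sP^jf)\|_m\preceq Ju .
\]
We treat the backward terms by duality. If $\chi$ is constant on cubes and $|\chi|\le1$, telescoping and Lemma \ref{QP} show that, for $k<J$,
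\[
\left|E[\chi(\xi_0)(F_k^*-Y_{-k})]\right|=\left|E\left[Y_0\left(\{(1-pQ)\sP\}^k\chi-\sP^k\chi\right)(\xi_0)\right]\right|\preceq Ju .
\]
So $\|\Pi F_k^*-\Pi Y_{-k}\|_1\preceq Ju$. All higher moments are bounded, so interpolation gives $\|\Pi F_k^*-\Pi Y_{-k}\|_5\preceq(Ju)^{1/5}$.

Making these three replacements changes $\Phi_p$ by a function of $O(J)$ consecutive terms, with $L^4$ norm $\preceq J^2(Ju)^{1/5}$. By \eqref{V}, $N$ times the variance of its sample mean is $\preceq J^5(Ju)^{2/5}\lesssim u^{13/100}$, and so tends to zero.

Next, \eqref{M} shows that $\bar F_l$, $\sP^lf$ and $\Pi Y_{-l}$ have $L^8$ norms $\lesssim(1+l)^{-3}$. Applying \eqref{V} term by term, we may extend the sums in $\Phi_p$ to infinity. This changes the centered sample mean by $o_p(N^{-1/2})$, because $J\to\infty$. Summation by parts gives
\[
\sum_{l\ge1}\bar F_l=g(\xi_0)+\sum_{l\ge1}(1-p)^lD_l,\qquad
\sum_{j\ge0}(\sU\bar F_j-\sP^jf)=\sum_{l\ge1}(1-p)^{l-1}D_l,
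\]
and $\sum_{k\ge0}\Pi Y_{-k}=\Pi g^*$. Thus $\EN\Phi_p-E\Phi_p=\EN\bar\Phi_p-E\bar\Phi_p+o_p(N^{-1/2})$, where
\[
\bar\Phi_p=Y_0g(\xi_0)+\sum_{l\ge1}(1-p)^{l-1}\{(1-p)Y_0+p\,\Pi g^*\}D_l .
\]

We multiply \eqref{step2} at $p=p_k$ by $\lambda_k$, sum over $k$, and use \eqref{bias}. Up to $o_p(N^{-1/2})$, the estimator $\hat\sigma^2$ is the sample mean of
\[
Y_0^2+2Y_0g(\xi_0)+2\sum_{l\ge1}\{\omega_lY_0+(\omega_{l-1}-\omega_l)\Pi g^*\}D_l .
\]
The first two terms equal $D_0^2+2g(\xi_{-1})D_0+g(\xi_{-1})^2-g(\xi_0)^2$. Shifting a term by $l$ steps changes its sample mean by at most $2l/N$ times its norm in $L^1$, and $\omega_l$ decays geometrically. This proves \eqref{lin}. Since $D_i$ is a martingale difference, $E\Psi_i=ED_i^2=\sigma^2$.

\subsubsection{Variance and limit law}
The interpolation remainder for the function $p\mapsto(1-z+pz)^{-1}$ gives
\[
\sum_{l\ge0}\omega_lz^l=\frac1{1-z}\Big(1-\prod_{k=1}^L\frac{p_kz}{1-z+p_kz}\Big).
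\]
So $\omega_l$ is the probability that a sum of independent geometric variables with means $1/p_1,\dots,1/p_L$ exceeds $l$. Hence $\omega_l$ decreases from $\omega_0=1$ to $0$, and $\sum_l\omega_l\le2L$.

Write $Y_i=D_i-g(\xi_i)+g(\xi_{i-1})$ in the definition of $H_0$. Burkholder's inequality and summation by parts give $\|H_0\|_4^2\le KL\|Y_0\|_9^2$. The terms $D_iH_{i-1}$ are orthogonal, and \eqref{V} applies to $D_0^2$. This proves \eqref{var}.

Now let the law be fixed. Then $\|\Pi g^*-g^*\|_4\to0$, because compactly supported continuous functions are dense and $\eta\to0$. By the same orthogonality we may replace $\Pi g^*$ by $g^*$, and summation by parts gives \eqref{Psi}.

The series $g_2(x)=\sum_{l\ge1}E[D_l^2-\sigma^2\mid\xi_0=x]$ converges in $L^2$. Put
\[
\mu_i=D_i^2-\sigma^2+2D_i(g+g^*)(\xi_{i-1})+g_2(\xi_i)-g_2(\xi_{i-1}).
\]
Up to a telescoping term, $\Psi_i^\infty-\sigma^2$ equals $\mu_i+2D_i\sum_l\omega_lD^*_{i-l}$. This is a stationary ergodic square-integrable martingale difference, so the martingale central limit theorem applies.

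Finally, $E[D_i^*\mid\xi_i]=0$. By the Markov property, $D_i^*$ is also centered given $\xi_i$ and all later terms. Hence $\mu_1,D_1D_0^*,D_1D_{-1}^*,\dots$ are orthogonal, which gives the stated variance.\qed

\subsection{Proof of Theorem \ref{minimax}}

\subsubsection{Upper bound}
On $\mathcal C(d,s)$ we have $\mix(l)\le2^{-l}$. For $s>0$, every sequence of laws from this class satisfies Assumption \ref{B}. The claim follows from \eqref{lin}, \eqref{var} and Chebyshev's inequality.

For $s=0$, use $\hat\sigma^2(0)$ with $J=\lceil\log_2N\rceil$, and center $Y$. Truncation, centering and the periodic extension cost $O(J^2/N)$ in $L^1$. We have
\[
Y_0\sum_{l=1}^JY_l=Y_0\sum_{l=1}^JD_l+Y_0\{g(\xi_0)-g(\xi_J)\}.
\]
The sample means of both parts have variance $O(J/N)$. For the first this follows by regrouping it as a martingale, as above, and for the second from \eqref{V}.

\subsubsection{Lower bound}
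If $s>0$, put $\rho=N^{-4s/d}$ and $m=\lfloor d/(16s)\rfloor$. If $s=0$, put $\rho=1/2$ and $m=\lfloor\frac14\log_2N\rfloor$. In both cases $\rho\le1/2$ and $\rho^m\ge N^{-1/4}$ for large $N$. Let $\ep$ be either $0$ or $\frac12(mN)^{-1/2}$. Put $\ep_j=\ep\rho^{-j}$ for $1\le j\le m$, and $\ep_j=0$ for $j>m$. Then $0\le\ep_j\le N^{-1/4}$.

\emph{A hidden chain.} Define a stationary chain of an age $j_i\ge0$ and two signs $b_i$, $Y_i$ as follows. With probability $1-\rho$, set $j_{i+1}=0$ and let $b_{i+1}=Y_{i+1}$ be a fair sign. Otherwise set $j_{i+1}=j_i+1$ and $b_{i+1}=b_i$, and draw the sign $Y_{i+1}$ with mean $\ep_{j_{i+1}}b_i$.

If $\ep=0$, the $Y_i$ are independent fair signs and $\sigma^2=1$. If $\ep>0$, all autocovariances at nonzero lags lie in $[0,N^{-1/4}]$. For $1\le l\le m$, the event $\{j_0=0,j_l=l\}$ contributes $(1-\rho)\ep$ to the autocovariance at lag $l$. Therefore
\begin{equation}\label{gap}
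\sigma^2\ge1+m\ep=1+\tfrac12\sqrt{m/N}.
\end{equation}

\emph{The two laws of $Y$ are close.} Let $\ep>0$ and $\beta_i=E[Y_{i+1}\mid Y_1,\dots,Y_i]$, so that $|\beta_i|\le N^{-1/4}$. For $0\le j<m\le i$, Bayes' formula gives
\begin{align*}
P(j_i=j\mid Y_1,\dots,Y_i)
&=(1-\rho)\rho^j\,\frac{\prod_{k=1}^j(1+\ep_kY_{i-j}Y_{i-j+k})}{\prod_{k=i-j}^{i}(1+\beta_{k-1}Y_k)}\\
&=(1-\rho)\rho^j\{1+O(mN^{-1/4})\}.
\end{align*}
Multiplying by $\rho\ep_{j+1}Y_{i-j}$ and summing over $j$, we get
\[
\beta_i=(1-\rho)\ep\sum_{j<m}Y_{i-j}+O(m^2\ep N^{-1/4}).
\]
So $E\beta_i^2\le(1+o(1))m\ep^2$ for $i\ge m$. The relative entropy of the law of $(Y_1,\dots,Y_N)$ with respect to fair signs is at most $\sum_{i<N}E\beta_i^2\le1/4+o(1)$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}+o(1)$.

\emph{Hiding the chain in the state.} The label $(\min(j_i,m),b_i)$ takes $2(m+1)$ values, and it determines the law of the next label and of $Y_{i+1}$. In each of the two halves of $[0,1]^d$ which define the sign $Y$, fix $2(m+1)N^3$ points. For large $N$, all these points can be taken at mutual distance at least $N^{-4/d}$.

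In each half, choose a bijection from the pairs (label, integer in $\{1,\dots,N^3\}$) to the points. Let $\xi_i$ be the point in the half $Y_i$ which corresponds to the label at time $i$ and to an independent uniform integer. Then $\xi$ is a stationary Markov chain. Any two of its transition laws share a component of mass $1-\rho$, so it belongs to $\mathcal C(d,s)$. Its $\sigma^2$ does not depend on the bijections.

Now draw the two bijections independently and uniformly. With probability at least $1-1/N$, the $N$ uniform integers are distinct. Given this event and the hidden chain, the $\xi_i$ are sampled uniformly without replacement from their halves. Their conditional law then depends only on $(Y_1,\dots,Y_N)$. So the two mixture laws of $(\xi_1,\dots,\xi_N)$ are at total variation distance less than $1/2$ for large $N$. Every test between them errs with probability at least $1/4$ under one of them. Together with \eqref{gap}, this proves the lower bound.\qed

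\subsection{Proof of Theorem \ref{sde}}

Put $Y_i^\circ(\theta)=\cY_{i\delta}(\theta)-\cY_{(i-1)\delta}(\theta)$. Both $Y_i$ and $Y_i^\circ$ are functionals of the path on $[(i-1)\delta,i\delta]$. By Assumption \ref{A3}, the sequence formed by $\xi_i$ and any such functionals is exponentially mixing.

\begin{Lem}\label{disc}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let $k\le2$. The moments of $\sup_\theta|\p_\theta^kY_1(\theta)|$ and $\sup_\theta|\p_\theta^kY_1^\circ(\theta)|$ are bounded in $n$, and
\begin{equation}\label{err}
E\left[|\p_\theta^k(Y_1-Y_1^\circ)|^2\mid X_0=x\right]\le hR(x).
\end{equation}
The function $E[\p_\theta^kY_1^\circ\mid X_0=x]$ is locally Lipschitz with constant $R(x)$. Moreover, $\hat\theta-\theta^\star=-\Gamma^{-1}\cY_T/T+o_p(T^{-1/2})$.
\end{Lem}

\begin{proof}
Let $\underline t$ be the last grid point before $t$. By It\^o's formula, $Y_1$ is the integral defining $\cY_\delta$ with its integrands frozen at $\underline t$, plus
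\[
2\int_0^\delta b_2(X_{\underline t},\theta)[(X_{t-}-X_{\underline t})\,dX_t^\top].
\]
Both $X$ and $[X]$ are sums of a drift and of integrals against the Wiener process and the compensated jump measure of $Z$. The coefficients have polynomial growth, and $Z$ has all moments. Also $E[|X_t-x|^m\mid X_0=x]\le tR(x)$ for $m\ge2$ and $t\le\delta$. Kunita's moment inequality for L\'evy integrals \cite[Section 4.4]{App09} thus gives \eqref{err}, and the moment bounds for each $\theta$ and each $k\le3$. Sobolev's inequality gives the suprema.

The conditional mean of $Y_1^\circ$ is $\int_0^\delta P_t\bar b(x)dt$, where $\bar b=b_0+b_1A+b_2[C^{\otimes2}]$. Its regularity, and that of its $\theta$-derivatives, follows from Assumption \ref{A2} and the estimate $E|X_t^x-X_t^y|^2\lesssim|x-y|^2$ for solutions with common noise.

By interpolation, $\|Y_1-Y_1^\circ\|_m\to0$ for every $m$. So \eqref{V} and \eqref{err} give
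\[
\sum_{i\le N}(Y_i-Y_i^\circ)=O(T\sqrt h)+o_p(\sqrt T)=o_p(\sqrt T),
\]
since $Th=nh^2\to0$. The same estimates apply to the quasi-likelihood functions themselves. They show that $T^{-1}\mathbb H_{k,n}$ converges in probability to $\mathbb H_k$, uniformly on $\bar\Theta$ and together with two derivatives. Assumption \ref{A1} gives consistency, and Taylor's formula gives the last claim.
\end{proof}

\subsubsection{General case}
Let $B$ denote the long-run covariance, and let $\hat B$ be the symmetric bilinear form associated with \eqref{est}. Since $\hat\sK_p$ is a contraction, $|\hat B(y,y')|\lesssim J|y|_N|y'|_N$. Fix $v$, and now write $Y$, $Y^\circ$, $\dot Y$, $\dot Y^\circ$ for $v^\top Y$, $v^\top Y^\circ$ and their $\theta$-gradients at $\theta^\star$. By Lemma \ref{disc} and $\sqrt h=o(N^{-1/2})$, every fixed linear combination of their components satisfies Assumption \ref{B}.

Taylor's formula gives
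\begin{equation}\label{plug}
\delta\,v^\top\hat\Sigma v=\hat B(Y,Y)+2\hat B(Y,\dot Y)^\top(\hat\theta-\theta^\star)+O_p(J/T).
\end{equation}
By Davydov's inequality and \eqref{err},
\[
|B(Y,Y)-B(Y^\circ,Y^\circ)|\lesssim\|Y_1-Y_1^\circ\|_2\,\|Y_1+Y_1^\circ\|_4\lesssim\sqrt h=o(T^{-1/2}),
\]
and $B(Y^\circ,Y^\circ)=\delta\Sigma_v$. In the same way, Theorem \ref{chain} and polarization show that $\hat B(Y,\dot Y)$ converges in probability to $B(Y^\circ,\dot Y^\circ)$.

Apply \eqref{lin} to $\hat B(Y,Y)$. The variable $\Psi_i$ is a quadratic form in $Y$, and the proof of \eqref{var} used only moments and mixing. Since $\|Y_1-Y_1^\circ\|_9\to0$, polarization of \eqref{var} allows us to compute $\Psi_i$ from $Y^\circ$ instead. We obtain
\begin{equation}\label{final}
\sqrt T(v^\top\hat\Sigma v-\Sigma_v)=\frac1{\sqrt T}\Big\{\sum_{i=1}^N(\Psi_i-\delta\Sigma_v)+\ell^\top\cY_T\Big\}+o_p(1).
\end{equation}
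Here $\ell^\top=-2\delta^{-1}B(Y^\circ,\dot Y^\circ)^\top\Gamma^{-1}$, which does not depend on $\delta$.

The law of $(\xi_i,Y_i^\circ)$ does not depend on $n$, so $\Psi_i$ may be replaced by $\Psi_i^\infty$. Up to $O_p(1)$, the expression in braces is then a sum of stationary ergodic martingale differences. The martingale central limit theorem, applied jointly for finitely many $v$, proves (1).

\subsubsection{Diffusion case with correctly specified scale}
Let $v$ have only $\gamma$-components. The $\gamma$-part of $\psi_j$ is
\[
\tfrac12(S^{-1}\p_\gamma S\,S^{-1})_{j-1}\left[(\Delta_jX)^{\otimes2}-hS_{j-1}\right].
\]
Replace $\Delta_jX$ by $C_{j-1}\Delta_jw$. By Assumption \ref{A2} and It\^o's formula, the error has norm $O(h^{3/2})$ in every $L^m$, and its conditional mean is bounded by $h^2R(X_{t_{j-1}})$. Burkholder's inequality gives $h^{-1/2}Y_i=Y_i'+O(\sqrt h)$ in every $L^m$. Here the $Y_i'$ are martingale differences with bounded moments and variance $\delta\,v^\top\Sigma^0v$.

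Also $|E[h^{-1/2}Y_1\mid X_0=x]|\le\sqrt hR(x)$. Hence $h^{-1/2}Y$ satisfies Assumption \ref{B}, and its long-run variance is $\delta\,v^\top\Sigma^0v+O(\sqrt h)$. The same bounds show that the $\gamma$-score is $O_p(\sqrt{hT})$, so $h^{-1/2}(\hat\gamma-\gamma^\star)=O_p(T^{-1/2})$. The expansion \eqref{plug} therefore holds for $h^{-1}\hat\Sigma_\gamma$, with $h^{-1/2}Y$ in place of $Y$ and $h^{-1/2}(\hat\gamma-\gamma^\star)$ in place of $\hat\theta-\theta^\star$. Theorem \ref{chain}(1) gives (2).\qed

\subsection{Proof of Theorem \ref{eff}}

\subsubsection{The limit as $\delta\downarrow0$}
For $Y^\circ$, the functions $g$ and $g^*$ do not depend on $\delta$. Indeed, $g=\int_0^\infty P_t(v^\top\bar b)dt$, and $g^*(X_0)$ is the limit of the conditional mean, given $X_0$, of the increment of $v^\top\cY$ over $[-t,0]$.

The function $g$ has polynomial growth and satisfies $g=f+P_\delta g$. Relative entropy dominates the squared Hellinger distance, so \eqref{KL} gives
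\[
|P_\delta g(x)-P_\delta g(y)|\lesssim\{P_\delta g^2(x)+P_\delta g^2(y)\}^{1/2}|x-y| .
\]
With Lemma \ref{disc}, this shows that $g$ has a local Lipschitz constant of polynomial growth. By interior elliptic regularity, $g$ is a $C^2$ solution of the Poisson equation. It\^o's formula gives
\[
M_t:=v^\top\cY_t+g(X_t)-g(X_0)=\int_0^tm_0(X_r)^\top dw_r,
\]
where $m_0$ is locally Lipschitz and of polynomial growth. Note that $D_1=M_\delta$.

Put $G=g+g^*$. By \eqref{Psi} and It\^o's formula,
\[
\Psi_1^\infty=\int_0^\delta|m_0(X_t)|^2dt+2\int_0^\delta G(X_t)dM_t+\zeta_1,
\]
where
\[
\zeta_1=2\int_0^\delta\Big\{M_t+G(X_0)-G(X_t)+\sum_{l\ge1}\omega_lD^*_{1-l}\Big\}dM_t .
\]
For each $\phi\in L^4(\pi_0)$, we have $\|\phi(X_t)-\phi(X_0)\|_4\to0$ as $t\to0$, by stationarity and density of bounded continuous functions. Also $\|\cY_t\|_4\to0$ and $\sum\omega_l\le2L$. So the expression in braces tends to zero in $L^4$ as $\delta\downarrow0$, uniformly in $t\le\delta$. Hence the martingale differences $\zeta_i$ satisfy $E\zeta_i^2=o(\delta)$.

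Solving the Poisson equations for $|m_0|^2-\Sigma_v$ and $\ell^\top\bar b$, we write $\int_0^T(|m_0(X_t)|^2-\Sigma_v)dt+\ell^\top\cY_T$ as $\int_0^Tm_1(X_t)^\top dw_t+O_p(1)$, with $m_1\in L^2(\pi_0)$. Put $m_*=m_1+2Gm_0$, which does not depend on $\delta$. Then \eqref{final} becomes
\begin{equation}\label{mart}
\sqrt T(v^\top\hat\Sigma v-\Sigma_v)=\frac1{\sqrt T}\int_0^Tm_*(X_t)^\top dw_t+\frac1{\sqrt T}\sum_{i=1}^N\zeta_i+o_p(1).
\end{equation}
It follows that $V_\delta\to V_0:=\pi_0(|m_*|^2)$.

\subsubsection{Local alternatives}
Let $P_t^\ep$ be the semigroup with drift $A+\ep C\varphi$. For fixed $t$ and $|\phi|\le1+|\cdot|^q$, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
|P_t^\ep\phi(x)-P_t\phi(x)|\lesssim\ep(1+|x|^q).
\]
Choose $t$ large by Assumption \ref{A3}. For small $\ep$, the kernel $P_t^\ep$ then halves the weighted variation norm of every signed measure of total mass zero. So Assumption \ref{A3} holds uniformly for small $\ep$, for each $q$, and the invariant laws converge to $\pi_0$ in each weighted norm.

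Consequently, the functions $\mathbb H_k$ converge together with two derivatives, and Assumption \ref{A1} persists. Assumptions \ref{A2} and \ref{A4} also hold uniformly. Since Theorem \ref{chain}(1) allows the law to depend on $N$, the proof of \eqref{final} applies under $P_T^\varphi$. It shows that
\begin{equation}\label{local}
\sqrt T(v^\top\hat\Sigma v-\Sigma^\varphi_{v,T})=\Lambda_T+o_p(1),
\end{equation}
where $\Lambda_T$ has mean zero and bounded variance under $P_T^\varphi$.

By Girsanov's theorem and the convergence of the initial laws,
\[
\log\frac{dP_T^\varphi}{dP_T^0}=\frac1{\sqrt T}\int_0^T\varphi(X_t)^\top dw_t-\frac12\pi_0(|\varphi|^2)+o_p(1)
\]
under $P_T^0$. Le Cam's third lemma and \eqref{mart} give $\sqrt T(v^\top\hat\Sigma v-\Sigma_v)\cil\mathcal N(\tau_\delta,V_\delta)$ under $P_T^\varphi$, where $\tau_\delta\to\pi_0(m_*^\top\varphi)$ as $\delta\downarrow0$. We compare this with \eqref{local}. Since $\Lambda_T$ is centered and uniformly integrable, $\sqrt T(\Sigma^\varphi_{v,T}-\Sigma_v)\to\tau_\delta$. This proves that $v^\top\hat\Sigma v$ is regular.

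The sequence $\sqrt T(\Sigma^\varphi_{v,T}-\Sigma_v)$ depends neither on $\delta$ nor on the observation grid. We may therefore compute its limit with any $\delta$ and a grid adapted to it, and let $\delta\downarrow0$. This gives
\[
\sqrt T(\Sigma^\varphi_{v,T}-\Sigma_v)\to\pi_0(m_*^\top\varphi).
\]
Thus the continuously observed experiments are locally asymptotically normal, with tangent space $C_c^\infty$ dense in $L^2(\pi_0)$, and the target has gradient $m_*$. In this situation, the convolution theorem \cite[Theorem 3.11.2]{VW96} states that the limit law of each regular estimator has $\mathcal N(0,\pi_0(|m_*|^2))$ as a convolution factor.\qed

\end{document}
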